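# Debiased Patient Embeddings Through the Half-space Depth of Pre-trained Code Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson latent factor model of Wang et al. (2025) explains a patient's clinical code counts through pre-trained code embeddings and a Gaussian patient embedding. We ask what can be learned when the Gaussian law is dropped and the number of codes is fixed. For almost every collection of $p$ code embeddings in $\mathbb R^q$, with $p>q$, the answer is governed by their depth $d$, the smallest number of them in an open half-space through the origin. Patient embeddings with uniformly and arbitrarily small bias exist exactly when $d\ge1$. Their variance can be bounded exactly when $d\ge q$. In between, the optimal log-variance grows like the power $a_*=(p-d)/(p-q)$ of the patient's distance from the origin. The same exponent marks a phase transition for estimating the regression coefficients and latent covariance from $n$ labeled patients. Under Gaussian-type tails, the minimax error is $n^{-1/2+o(1)}$ if $p+d>2q$, and no polynomial rate is possible if $p+d<2q$, however many unlabeled patients are available.

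## 1 Introduction

### 1.1 Background

Electronic health records (EHR) describe a patient by counts of clinical codes. Wang et al. (2025) model these counts as Poisson variables with log-means $V\xi$. The rows of $V\in\mathbb R^{p\times q}$ are pre-trained code embeddings, and $\xi$ is a latent patient embedding. In their Poisson-Adapted Latent factor Mixture (PALM) model, $\xi$ is Gaussian given covariates and disease status, with coefficient matrix $B$ and covariance $\Lambda$. Their SCORE algorithm estimates these parameters and returns an embedding of each patient for use in later analyses.

The guarantees for SCORE require the Gaussian law and a diverging ratio $p/q$. For a fixed list of codes, an embedding that shrinks toward a working prior is biased. Averaging over patients removes its noise but not its bias. We therefore ask: **which matrices $V$ admit an embedding with negligible bias for every patient, and how well can $B$ and $\Lambda$ be estimated when the law of $\xi$ is unknown?**

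### 1.2 Related Work

Variational methods for Poisson latent variable models usually assume Gaussian random effects (Hall, Ormerod and Wand, 2011; Chiquet, Mariadassou and Robin, 2018). Joint likelihood methods avoid this assumption, but their theory needs bounded factors and a growing number of features (Chen, Li and Zhang, 2020).

The closest work is Kenney, Huang and Gu (2019), who estimate the covariance of transformed Poisson means without a latent model. Their unbiased estimators require an entire transformation. For the logarithm they combine a truncated series at small counts with $\log X$ at large counts, which leaves a bias. They treat the coordinates separately and do not use a known loading matrix. Lim and Han (2024) obtain nearly root-$n$ rates for a univariate Poisson mixing law after Gaussian smoothing, which does not give such rates for logarithmic moments. In panel data, exact and approximate inversion of the map from latent effects to outcome probabilities is studied by Bonhomme (2012), Dhaene and Weidner (2023), and Beyhum et al. (2026).

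We use several ideas from elsewhere. Splitting Poisson counts and switching between polynomial and plug-in estimators comes from entropy estimation (Jiao et al., 2015; Wu and Yang, 2016). The duality behind our lower bounds follows Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). Our sampling and separation arguments adapt those of Beurling (1989) and Ingham (1936). Diophantine conditions have appeared in boxcar deconvolution (Johnstone and Raimondo, 2004).

The depth we use is that of Tukey (1975). For rows in general position, $d\ge q$ is the condition for the ReLU layer $\xi\mapsto(V\xi)_+$ to be injective (Puthawala et al., 2022; see Xie, 2026, for random layers). We know of no earlier link between this depth and estimation rates in count factor models.

### 1.3 Our Contribution

**A debiasing framework.** A code with a large count supports nearly unbiased estimation of real powers of its mean. A code with a small count supports nonnegative integer powers. We combine the two to build nearly unbiased embeddings that need neither a prior nor labels.

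**A classification of code embeddings.** For almost every $V$, we determine whether uniformly small bias is possible and how fast the variance must then grow (Theorem 1).

**A minimax phase transition.** We find the tail exponent at which the minimax error for $B$ and $\Lambda$ jumps from $n^{-o(1)}$ to $n^{-1/2+o(1)}$, and we quantify the lower-order factors on both sides (Theorem 2).

## 2 Methods

### 2.1 Model Setup and Estimation Challenges

Fix $p>q\ge1$ and a known matrix $V$ of rank $q$ with rows $V_1^{\mathsf T},\dots,V_p^{\mathsf T}$. Let $U$ be the baseline covariates, $Y$ the binary label, and $\vec U=(1,U^{\mathsf T},Y)^{\mathsf T}$. We consider

$$
\begin{aligned}
&X\mid \xi,\vec U\ \sim\ P_\xi:=\bigotimes_{j=1}^p\mathrm{Poisson}\big(e^{V_j^{\mathsf T}\xi}\big),\\
&\xi=B\vec U+W,\qquad E(W\mid\vec U)=0,\qquad \Lambda=E(WW^{\mathsf T}).
\end{aligned}\tag{1}
$$

We observe $(X,U)$ for $N$ independent patients, and $Y$ for the first $n\le N$ of them. The conditional law of $W$ is unknown and may depend on $\vec U$.

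The main difficulty is that codes with very negative log-means are almost always zero. Far from the origin, $\xi$ is seen clearly only through the codes pointing toward it. This motivates the **depth**

$$
d=\min_{u\ne0}\#\{j:V_j^{\mathsf T}u>0\},\qquad\text{and, when } d<q,\qquad a_*=\frac{p-d}{p-q}>1. \tag{2}
$$

### 2.2 Differentiation Strategy

Assign each recorded event at random to one of six groups. Given $\xi$, this produces six independent count vectors with means $\mu_j=e^{V_j^{\mathsf T}\xi}/6$.

Let $I\subset\{1,\dots,p\}$ be a set of codes believed to have large means. For $k\in\mathbb R^I\times\mathbb N^{I^c}$, where $0\in\mathbb N$, write $t_k=V^{\mathsf T}k$ and $|k|=\sum_j|k_j|$. Put $\bar k_j=k_j$ for $j\notin I$. For $j\in I$, let $\bar k_j$ be the smallest nonnegative integer that is at least $k_j+1$. Define

$$
T_k(x)=\prod_{j=1}^p 6^{k_j}\,\frac{x_j!}{\Gamma(x_j+1-k_j)}\,\mathbf 1\{x_j\ge\bar k_j\}.
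$$

When $T_k$ is applied to one of the six vectors, the series for the incomplete gamma function gives

$$
E_\xi T_k=e^{t_k^{\mathsf T}\xi}\prod_{j\in I}\Pr\{\mathrm{Gamma}(\bar k_j-k_j,1)\le\mu_j\}. \tag{3}
$$

We can thus estimate the function $t\mapsto e^{t^{\mathsf T}\xi}$ at the points $t_k$. Its gradient at zero is $\xi$. We therefore choose finitely many indices $k$ and weights $w_k\in\mathbb R^q$ such that

$$
\sum_k w_kP(t_k)=\nabla P(0)\quad\text{for all polynomials $P$ of degree at most $L$}. \tag{4}
$$

For a working radius $s$, let $f_{I,s,L}=\sum_kw_kT_k$, with the weights of Lemma 1 below for $A=C_0s$. We use part (a) of that lemma when $d\ge1$ and part (b) when $d=0$.

### 2.3 Estimation Strategy

Suppose $d\ge1$. For a target bias $\varepsilon$, put $L=\lceil\log(1/\varepsilon)\rceil$. The embedding $\widehat\xi$ uses three of the six vectors, denoted $X',X'',X'''$. The constants $C_0,C_1,D$ are fixed in Appendix B.

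**Radius step.** Set $\widehat s=\lceil C_1\log(L+\max_jX_j')\rceil$. For an integer $s$, write $L_s=L+s^2$ and $H_s=L_s^{D+2}$.

**Screening step.** Set $\widehat I=\{j:X_j''>H_{\widehat s}\}$.

**Estimation step.** Let $\psi$ be the digamma function, and let $V_I^+$ be the pseudoinverse of the rows indexed by $I$. Set

$$
\widehat\xi=\begin{cases}
V_{\widehat I}^+\big(\psi(X_j'''+1)+\log6\big)_{j\in\widehat I},&|\widehat I|\ge q,\\[2pt]
f_{\widehat I,\widehat s,L_{\widehat s}}(X'''),&|\widehat I|<q.
\end{cases}\tag{5}
$$

The other three vectors give a conditionally independent copy $\widehat\xi^\circ$. With $\varepsilon=1/n$, and $\mathbb P_n$ denoting the average over labeled patients, define

$$
\widehat\Sigma=\mathbb P_n\vec U\vec U^{\mathsf T},\qquad
\widehat B=(\mathbb P_n\widehat\xi\,\vec U^{\mathsf T})\widehat\Sigma^{-1},\qquad
\widehat\Lambda=\mathbb P_n\widehat\xi\,\widehat\xi^{\circ\mathsf T}-\widehat B\widehat\Sigma\widehat B^{\mathsf T}. \tag{6}
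$$

For $d=0$ we replace (5) by $f_{\emptyset,s,L}$ with a deterministic radius. For heavy tails we set $\widehat\xi$ to zero when $\widehat s$ is too large. Appendix B.4 specifies both modifications.

## 3 Theoretical Analysis

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|f\|_\xi=(E_\xi\|f\|^2)^{1/2}$, and

$$
\nu_m=\frac{p-q}{q-m}\quad(0\le m<q),\qquad\text{so that}\quad a_*=1+1/\nu_d .
$$

Positive constants $c,C$ may change between occurrences. They may depend on $V$, the constants in the assumptions, and any fixed exponents. We use the convention $1/\infty=0$.

**Assumption 1.** (i) $\|\vec U\|\le C_U$ and $\lambda_{\min}(E\vec U\vec U^{\mathsf T})\ge1/C_U$. The constant $C_U$ is large enough to admit a law in which $Y\sim\mathrm{Bernoulli}(1/2)$ is independent of $U$. (ii) For given $R>0$ and $a\in(0,\infty]$, we have $E\omega(\xi)\le3$, where $\omega(\xi)=\exp(\|\xi/R\|^a)$. For $a=\infty$, $\omega$ equals $1$ on $\{\|\xi\|\le R\}$ and $\infty$ elsewhere.

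**Assumption 2.** (i) Any $q$ rows of $V$ are linearly independent. (ii) For every $I$ with $|I|=m<q$ and every $\alpha>\nu_m$, there is $c>0$ such that

$$
\operatorname{dist}\Big(\sum_{j\notin I}k_jV_j,\ \operatorname{span}\{V_j:j\in I\}\Big)\ge c|k|^{-\alpha}\qquad\text{for all } 0\neq k\in\mathbb Z^{I^c}.
$$

**Remark 1.** With $a=2$ and large $R$, the tail condition covers the Gaussian PALM model with bounded covariates. The class also allows the spread of $W$ to differ between disease groups. This matters for $B$: if $W$ is independent of $\vec U$ and has exponential moments, the slopes can be estimated by Poisson pseudo-likelihood (Gourieroux, Monfort and Trognon, 1984).

**Remark 2.** Assumption 2 holds for Lebesgue-almost every $V$ (Lemma 2). Both it and $d$ depend only on the column space of $V$. The normalization $V^{\mathsf T}V=(p/q)I$ of Wang et al. (2025) is therefore no restriction.

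We begin with the stability of formula (4).

**Lemma 1 (Stable differentiation).** *Under Assumption 2, let $|I|=m<q$ and $0<\beta<\nu_m$. Let $L$ be sufficiently large and $1\le A\le L$.*

*(a) If $d\ge1$, there is a formula (4) such that, with $K=C(A\log L)^{1/\beta}$,*

$$
\sum_k\|w_k\|e^{A\|t_k\|}\le CA\log L,\qquad \|t_k\|\le L^2,\qquad 1+|k|\le C\max(\|t_k\|,K).
$$

*(b) If $I=\emptyset$ and $J:=(AL)^{(\beta+1)/(2\beta+1)}\le cL$, then for any depth there is a formula (4) such that*

$$
\sum_k\|w_k\|e^{A\|t_k\|}\le e^{CJ},\qquad \|t_k\|\le CL,\qquad 1+|k|\le C\|t_k\|.
$$

The first theorem concerns a single patient and involves no latent distribution.

**Theorem 1 (Debiased patient embeddings).** *Under Assumption 2, there is a unit vector $u$ for which the following hold.*

*(i) If $d=0$, every embedding $f(X)$ with $E_0\|f\|<\infty$ satisfies $\|E_{su}f-su\|\ge s-O(1)$ as $s\to\infty$.*

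*(ii) Suppose $1\le d<q$. For every $b>a_*$ and all small $\varepsilon$, the embedding (5) satisfies, for all $\xi\in\mathbb R^q$,*

$$
\|E_\xi\widehat\xi-\xi\|\le\varepsilon,\qquad
\log E_\xi\|\widehat\xi-\xi\|^2\le\|\xi\|^b+\{\log\log(1/\varepsilon)\}^C .
$$

*Conversely, if $b<a_*$, every embedding $f$ whose bias is $o(\|\xi\|)$ at infinity satisfies $\log E_{su}\|f-su\|^2\ge s^b$ for all large $s$.*

*(iii) If $d\ge q$, then for all small $\varepsilon$ and all $\xi\in\mathbb R^q$,*

$$
\|E_\xi\widehat\xi-\xi\|\le\varepsilon,\qquad
\log E_\xi\|\widehat\xi-\xi\|^2\le\{\log\log(1/\varepsilon)\}^C .
$$

Averaging over the random splitting gives a deterministic embedding with the same bounds. Hence bounded bias and bounded variance are compatible exactly when $\xi\mapsto(V\xi)_+$ is injective.

For the population parameters, let $\theta$ denote either $B$ or $\Lambda$. Define the minimax error

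$$
\mathcal R_n=\inf\Big\{r:\ \inf_{\widehat\theta}\ \sup\ \Pr(\|\widehat\theta-\theta\|>r)\le1/4\Big\},
$$

where the supremum is over all laws satisfying (1) and Assumption 1. Randomized estimators are allowed.

**Theorem 2 (Minimax phase transition).** *Under Assumptions 1–2, the following hold for both parameters as $n\to\infty$, uniformly in $N\ge n$.*

*(i) If $d\ge q$, or if $1\le d<q$ and $a>a_*$, then*

$$
n^{-1/2}\exp\big\{(\log\log n)^{\frac{2q}{p-q}-o(1)}\big\}\le\mathcal R_n\le n^{-1/2}\exp\big\{(\log\log n)^{C}\big\}.
$$

*For $a=\infty$, one may replace $C$ by $2q/(p-q)+o(1)$.*

*(ii) If $d=0$ and $a>a_*$, then*

$$
\mathcal R_n=n^{-1/2}\exp\big\{(\log n)^{\frac{1+1/a}{1+1/a_*}+o(1)}\big\}.
$$

*(iii) If $d<q$ and $a<a_*$, then*

$$
\mathcal R_n\ge\exp\big\{-(\log n)^{a/a_*+o(1)}\big\},
$$

*with equality when $d\ge1$.*

Away from $a=a_*$, the polynomial exponent is therefore either $1/2$ or $0$. For bounded patient embeddings, a single code beyond the latent dimension gives a nearly parametric rate. Unlike in the Gaussian model of Wang et al. (2025), unlabeled patients do not improve these worst-case bounds. Taking $a=2$ gives the following.

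**Corollary 1 (Gaussian-type tails).** *Under Assumptions 1–2 with $a=2$, we have $\mathcal R_n=n^{-1/2+o(1)}$ if $p+d>2q$, and $\mathcal R_n=n^{-o(1)}$ if $p+d<2q$.*

The ratio $p/q$ alone does not decide the rate. Take $p=7$ and $q=4$. Seven vectors in an open half-space have $d=0$ and permit no polynomial rate. By Gale (1956), seven vectors in $\mathbb R^4$ can also have $d=2$, which gives a nearly parametric rate. Both depths occur on open sets of matrices.

Finally, some arithmetic condition on $V$ is necessary.

**Proposition 1 (Rational embeddings).** *If the column space of $V$ has a rational basis, then for every $a$ we have $\mathcal R_n\ge\exp(-C\log n/\log\log n)$ for large $n$.*

This includes repeated measurements of a single factor, where $V=(1,\dots,1)^{\mathsf T}$.

## 4 Discussion

Pre-trained code embeddings can substitute for a parametric model of patient heterogeneity. Their lack of integer relations makes high-order factorial moments informative, and their depth determines how much heterogeneity can be tolerated.

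The results are asymptotic with $p$ and $q$ fixed. The constants may be large, and we make no claim about performance at the dimensions of an EHR study. Three finer questions remain open: the rate at $a=a_*$, the best exponent $C$ in Theorem 2(i) for finite $a$, and a matching upper bound in Theorem 2(iii) when $d=0$.

## Appendix A. Preliminaries

We use the following standard facts; see Boas (1954) and Ransford (1995) for (F2)–(F4).

**(F1) Chebyshev and Markov.** A polynomial of degree $L$ bounded by $1$ on the unit ball of $\mathbb R^q$ is bounded by $(2\|t\|)^L$ outside it. A univariate polynomial of degree $L$ bounded by $1$ on $[0,r]$ has $|P'(0)|\le2L^2/r$.

**(F2) Bernstein.** An entire function of exponential type $\Omega$ bounded by $1$ on $\mathbb R$ satisfies $|F'(x)|\le\Omega$ and $|F(x+iy)|\le e^{\Omega|y|}$.

**(F3) Two constants.** Suppose a holomorphic function is bounded by $M$ on a polydisc with real center, and by $\epsilon$ at the real points of that polydisc. Then it is bounded by $M^{1-\gamma}\epsilon^\gamma$ on the concentric polydisc of half the radius. Here $\gamma\in(0,1)$ depends only on the dimension. This follows from the two-constants theorem on half-discs, applied one coordinate at a time.

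**(F4) Three circles.** Suppose $\Psi$ is holomorphic and bounded by $M\ge1$ on the unit polydisc, and bounded by $\epsilon\le1$ on $\|\zeta\|_\infty\le r\le1/e$. Hadamard's theorem on complex lines through zero gives

$$
\log|\Psi(\zeta)|\le\log M-(1-\|\zeta\|_\infty)\frac{\log(1/\epsilon)}{\log(1/r)}.
$$

**(F5) Separated frequencies.** If finitely many real vectors $\tau_k$ are $h$-separated, then

$$
\max_k|c_k|\le2\sup_{\|y\|\le C/h}\Big|\sum_kc_ke^{i\tau_k^{\mathsf T}y}\Big|.
$$

To see this, let $k_0$ index the largest coefficient. Integrate the sum against $e^{-i\tau_{k_0}^{\mathsf T}y}$ times a fixed smooth probability density rescaled to this ball. The density's Fourier transform decays rapidly, so for large $C$ the other terms total at most $|c_{k_0}|/2$.

**(F6) Poisson tails.** If $X\sim\mathrm{Poisson}(\mu)$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$, and $\Pr(X\ge x)\le e^{-x/6}$ for $x\ge2\mu$.

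Replacing $(V,\xi)$ by $(VM,M^{-1}\xi)$, for a fixed invertible $M$, changes $R$, $A$ and all errors by constant factors. We use such changes of coordinates freely.

**Lemma 2.** *Almost every $V$ satisfies Assumption 2. Under that assumption:*

*(a) There is $c_V>0$ such that, for every $\xi$, at least $d$ codes have $V_j^{\mathsf T}\xi\ge c_V\|\xi\|$.*

*(b) For some unit vector $u$, exactly $d$ entries of $Vu$ are positive and the others are negative.*

*(c) If $d\ge1$, there is $v\in[1,\infty)^p$ with $V^{\mathsf T}v=0$.*

*(d) Let $|I|=m<q$ and $0<\beta<\nu_m$. For all large $K$ and every $x\in\mathbb R^p$, some $k\in\mathbb R^I\times\mathbb Z^{I^c}$ satisfies $\|k-x\|_\infty\le K$ and $\|V^{\mathsf T}(k-x)\|\le K^{-\beta}$.*

*Proof.* Give $V$ independent standard normal entries. Assumption 2(i) holds almost surely. Conditionally on $V_I$, the distance in 2(ii) is the norm of an $N(0,\|k\|^2I_{q-m})$ vector. It is below $|k|^{-\alpha}$ with probability at most $C|k|^{-(\alpha+1)(q-m)}$. This is summable over $\mathbb Z^{p-m}\setminus\{0\}$ when $\alpha>\nu_m$. Apply Borel–Cantelli along a sequence $\alpha\downarrow\nu_m$.

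For (a) with $d\ge1$, the $d$-th largest entry of $Vu$ is continuous and positive on the unit sphere. For (b), take a minimizer in (2). The rows orthogonal to it are linearly independent, so a small perturbation makes their inner products negative. For (c), Stiemke's alternative says that either $V^{\mathsf T}v=0$ for some strictly positive $v$, or $Vu\le0$ with $Vu\ne0$ for some $u$. The latter would give $d=0$.

For (d), let the columns of $Q$ be an orthonormal basis of $\ker V_I$, and put $\widetilde V=V_{I^c}Q$. Fix $\alpha>\nu_m$ and set $\iota=(q-m)(\alpha-\nu_m)$. On $\mathbb R^{I^c}$ consider the norm

$$
\|z\|_*=\max\{\|z\|_\infty/K_0,\ CK_0^\alpha\|\widetilde V^{\mathsf T}z\|\}.
$$

By Assumption 2, every nonzero integer vector has norm at least $1$. The unit ball has volume at least $cK_0^{-\iota}$. Minkowski's second theorem bounds the product of this volume and the successive minima by $2^{p-m}$. The largest minimum, and hence the covering radius, is therefore at most $CK_0^\iota$.

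Choose $k_{I^c}$ within this distance of $x_{I^c}$. Then choose $k_I$ to cancel the component of $V^{\mathsf T}(k-x)$ in the span of the rows in $I$. This gives

$$
\|k-x\|_\infty\le CK_0^{1+\iota},\qquad \|V^{\mathsf T}(k-x)\|\le CK_0^{\iota-\alpha}.
$$

The claim follows because $(\alpha-\iota)/(1+\iota)\to\nu_m$ as $\alpha\downarrow\nu_m$. ∎

## Appendix B. Upper Bounds

### B.1 Proof of Lemma 1

It suffices to find a finite set of indices such that, for every polynomial $P$ of degree at most $L$ and every $i$,

$$
|\partial_iP(0)|\le M\max_k|P(t_k)|e^{-A\|t_k\|}. \tag{7}
$$

The Hahn–Banach theorem then gives (4) with $\sum_k\|w_k\|e^{A\|t_k\|}\le qM$. Assume $P\ne0$. Write $\operatorname{sinc}x=\sin x/x$, and let $\|F\|_\infty$ be the supremum of $|F|$ over $\mathbb R^q$.

**Part (a).** Put $x=2A\|t\|$ and

$$
\Phi(t)=\prod_{j=1}^{L^2}\operatorname{sinc}(x/j),\qquad F=P\Phi,\qquad \Omega=2A(1+2\log L).
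$$

The function $F$ is entire, vanishes at real infinity, and has type at most $\Omega$ along every real line. Also $\nabla F(0)=\nabla P(0)$.

For $1\le j\le L^2$ we have $|\Phi|\le j!/x^j$. Since $j!/j^j\le2^{1-j}$, taking $j=\lfloor x\rfloor$ gives

$$
|\Phi(t)|\le4e^{-A\|t\|}\qquad(x<L^2+1). \tag{8}
$$

For $x\le1$, we have $\Phi\ge1-\sum_j1/(6j^2)\ge1/2$. By (F1), $|P|\le2(2x)^L\|F\|_\infty$ for $x\ge1$. Hence for $x\ge L^2$,

$$
|F|\le4(2L^2)^L2^{-L^2}\|F\|_\infty<\|F\|_\infty .
$$

So $|F|$ attains its maximum in the ball $x\le L^2$.

Take a finite $1/(4\Omega)$-net of this ball. For each net point $t$, apply Lemma 2(d) with $K=(4\Omega)^{1/\beta}$ to the vector

$$
V(V^{\mathsf T}V)^{-1}t+(C\|t\|+K)v .
$$

Its entries are at least $K$, and its image under $V^{\mathsf T}$ is $t$. We obtain a nonnegative index with $\|t_k-t\|\le1/(4\Omega)$ and $1+|k|\le C\max(\|t_k\|,K)$.

Some $t_k$ lies within $1/(2\Omega)$ of the maximizer, so (F2) gives $\|F\|_\infty\le2\max_k|F(t_k)|$. Combining this with (8) and $|\partial_iP(0)|\le\Omega\|F\|_\infty$ proves (7) with $M=8\Omega$.

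**Part (b).** Choose coordinates in which the first $q$ rows of $V$ form the identity. For a large constant $C'$, every $t\in[C'K,\infty)^q$ equals $V^{\mathsf T}z$ for some $z$ with $z_j=K$ for $j>q$ and $z_j\ge K$ for $j\le q$. Lemma 2(d) then gives

$$
k\in\mathbb N^p,\qquad \|t_k-t\|\le K^{-\beta},\qquad 1+|k|\le C\|t_k\|. \tag{9}
$$

We construct a weighted polynomial whose maximum lies in this shifted orthant. For a small constant $c_0$, set

$$
r^2=\frac{c_0L}{A},\quad \Omega=\frac{4L}{r},\quad K=(6q\Omega)^{\frac{2}{2\beta+1}},\quad
\vartheta=\frac{e^{-2q-1}}{\sqrt{C'K}},\quad J'=\Big\lceil\frac\Omega\vartheta\Big\rceil .
$$

Then $J'\asymp J$, so the hypothesis ensures $J'\le L$. With $x=\|y\|/r$, define

$$
F_0(y)=P(y_1^2,\dots,y_q^2)\operatorname{sinc}^{4L}(x),\qquad F(y)=F_0(y)\prod_{i=1}^q\sin^{J'}(\vartheta y_i).
$$

Both functions vanish at real infinity, and $F_0$ has type at most $\Omega$ in each coordinate. Since $2/\sin^2(1)<3$, (F1) gives $|F_0|\le(3/x)^{2L}\|F_0\|_\infty$ for $x\ge1$.

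We claim that

$$
\|F_0\|_\infty\le e^{2qJ'}\|F\|_\infty. \tag{10}
$$

Let $h$ be a univariate function of type at most $\Omega$ that is bounded on $\mathbb R$. Then $h_1(z)=h(z)\sin^{J'}(\vartheta z)$ has type at most $2J'\vartheta$. On the lines $|\operatorname{Im}z|=1/\vartheta$ we have $|\sin\vartheta z|\ge\sinh1>1$, so (F2) gives $|h|\le e^{2J'}\|h_1\|_\infty$ there. The function $h$ is bounded between these lines, so the maximum principle extends the bound to $\mathbb R$. Applying this in each coordinate proves (10).

It follows that $|F|<\|F\|_\infty$ whenever $x\ge3e^{q+1}$ or some $|\vartheta y_i|\le e^{-2q-1}$. By symmetry, $|F|$ has a maximizer $y^*$ with $\|y^*\|\le3e^{q+1}r$ and all $y_i^*\ge\sqrt{C'K}$.

Apply (9) to the coordinatewise square of $y^*$, and let $y_k$ be the coordinatewise square root of $t_k$. Then $\|y_k-y^*\|_\infty\le K^{-\beta-1/2}=1/(6q\Omega)$. Since $F$ has type at most $3\Omega$ in each coordinate, (F2) gives $\|F\|_\infty\le2|F(y_k)|$.

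On $[0,4e^{q+1}]$ we have $|\operatorname{sinc}x|\le e^{-cx^2}$. For small $c_0$ this yields $|F(y_k)|\le|P(t_k)|e^{-A\|t_k\|}$. Every index arising in this way has $\|t_k\|\le Cr^2\le CL$, so there are finitely many.

Finally, $|P|\le C\|F_0\|_\infty$ on $[0,r^2/L]^q$. Markov's inequality gives $|\partial_iP(0)|\le CL^3\|F_0\|_\infty$. Together with (10) and $J\ge\sqrt L$, this proves (7) with $M=e^{CJ}$. ∎

### B.2 Bias and variance at a fixed radius

Fix $0<\beta_0\le\dots\le\beta_{q-1}$ with $\beta_m<\nu_m$, and use $\beta_m$ when $|I|=m$. For Theorem 1(ii), require also $1+1/\beta_d<b$. Put $D=\lceil3+2/\beta_0\rceil$, so that all indices in Lemma 1 satisfy $1+|k|\le L^D$ for large $L$.

For a Poisson variable and its falling factorial $(X)_j$,

$$
E(X)_j^2=\sum_{i\le j}\binom ji^2i!\,\mu^{2j-i}\le(\mu+j)^{2j}.
$$

Since $0\le T_k(x)\le6^{|k|}\prod_j(x_j)_{\bar k_j}$, it follows that

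$$
\log\|T_k\|_\xi\le C(1+|k|)\{\|\xi\|+\log(2+|k|)\}. \tag{11}
$$

Suppose $\log L\le2s$ and $A=C_0s\le L$, and write $f=f_{I,s,L}$. Choose $C_0\ge e^2$ large. For $\|\xi\|\le s$, the right side of (11) is then at most $A\max(\|t_k\|,K)$ in case (a) of Lemma 1, and at most $A\|t_k\|$ in case (b).

For the bias, apply (4) to the degree-$L$ Taylor polynomial of $t\mapsto e^{t^{\mathsf T}\xi}$. The remainder is at most $e^{-2L}\exp(e^2|t^{\mathsf T}\xi|)$, so

$$
\Big\|\sum_kw_ke^{t_k^{\mathsf T}\xi}-\xi\Big\|\le e^{-2L}\sum_k\|w_k\|e^{A\|t_k\|}\qquad(\|\xi\|\le s).
$$

By Chernoff's bound, the product of probabilities in (3) differs from $1$ by at most $\sum_{j\in I}2^{|k|+2}e^{-\mu_j/2}$.

In case (a), these estimates give

$$
\|E_\xi f-\xi\|\le e^{-3L/2}\quad\text{if $\|\xi\|\le s$ and $\mu_j\ge L^{D+2}/2$ for all $j\in I$}, \tag{12}
$$

$$
\log\|f\|_\xi\le C(s\log L)^{1+1/\beta_m}\quad\text{if }\|\xi\|\le s, \tag{13}
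$$

$$
\log\|f\|_\xi\le CL^D(\|\xi\|+s)\quad\text{for all }\xi. \tag{14}
$$

In case (b), they give

$$
\|E_\xi f-\xi\|\le e^{CJ-2L},\qquad \log\|f\|_\xi\le CJ\qquad\text{if }\|\xi\|\le s. \tag{15}
$$

### B.3 Upper bounds in Theorem 1

Take $C_1\ge\max(1,4D/c_V)$. Fix $\xi$ and decompose the bias and mean squared error according to the value $(s,I)$ of $(\widehat s,\widehat I)$. The vector $X'''$ is independent of this pair. Since $s\ge\log L$, bounds (12)–(14) apply with $L_s$ in place of $L$.

*Terms with $|I|\ge q$.* For $X\sim\mathrm{Poisson}(\mu)$,

$$
E\psi(X+1)-\log\mu=\int_\mu^\infty\frac{e^{-t}}t\,dt\le\frac{e^{-\mu}}\mu,\qquad
E\{\psi(X+1)-\log\mu\}^2\le C(1+1/\mu).
$$

The identity follows by differentiating in $\mu$ and matching limits at infinity. The second bound uses $|\psi(x+1)-\log(x+1)|\le1$ and $\log^2z\le z+1/z$.

We also have $\Pr(X>H_s)\le\mu\Pr(X\ge H_s)$. Given $s$, these terms therefore contribute to the bias at most

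$$
C\sum_j\Pr(X_j''>H_s)\,e^{-\mu_j}/\mu_j\le Ce^{-cH_s},
$$

where we use (F6) if $\mu_j\le H_s/2$ and the factor $e^{-\mu_j}$ otherwise. They contribute $O(1)$ to the mean squared error. From now on, $|I|<q$.

*Terms with $s<\|\xi\|$.* These occur only if $\|\xi\|>C_1\log L$ and $\max_jX'_j\le e^{\|\xi\|/C_1}$. By Lemma 2(a) and (F6), their total probability is at most $\exp(-ce^{c_V\|\xi\|})$. By (14) and the choice of $C_1$, their conditional mean squared errors are at most $\exp(e^{c_V\|\xi\|/2})$. They contribute $O(e^{-L^2})$ to both quantities.

*Bias from $s\ge\|\xi\|$.* If $\mu_j\ge H_s/2$ for all $j\in I$, use (12). Otherwise $I$ has conditional probability at most $e^{-cH_s}$, which dominates the bound $\exp(CL_s^{D+1})$ from (14). Summing all terms, the bias is at most $e^{-3L/2}+O(e^{-L^2})\le\varepsilon$.

*Mean squared error from $s\ge\|\xi\|$.* By (13), each conditional mean squared error is at most $\exp(s^C)$. Put $\bar s=C_2(\|\xi\|+\log L)$ with $C_2$ large. By (F6),

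$$
\Pr(\widehat s=s)\le\exp(-e^{cs})\qquad(s>\bar s), \tag{16}
$$

so the terms with $s>\bar s$ contribute $O(1)$.

If $\|\xi\|\le C_3\log L$, the remaining terms contribute at most $\exp\{(\log L)^C\}$. Suppose instead that $\|\xi\|>C_3\log L$, with $C_3$ large. Then $H_s\le e^{c_V\|\xi\|}/12$ for all $s\le\bar s$. By Lemma 2(a) and (F6), the event $|\widehat I|<d$ has conditional probability at most $p\exp(-ce^{c_V\|\xi\|})$, so it contributes $O(1)$.

If $d\ge q$, no terms remain, and (iii) follows. Otherwise the remaining terms have $d\le|I|<q$. By (13), the logarithm of their conditional mean squared error is at most

$$
C\{\|\xi\|\log(L+\|\xi\|)\}^{1+1/\beta_d}\le\|\xi\|^b+(\log L)^C.
$$

This proves the upper bound in (ii). ∎

The argument bounded each value of $s$ separately, and the term $\|\xi\|^b$ arose only from $s\ge\|\xi\|$. Hence, for any $s_*$, the truncated error $\mathcal E=(\widehat\xi-\xi)\mathbf 1\{\widehat s\le s_*\}$ satisfies

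$$
\|E_\xi\mathcal E\|\le\varepsilon,\qquad E_\xi\|\mathcal E\|^2\le\exp\{s_*^b+(\log L)^C\}\qquad\text{for all }\xi. \tag{17}
$$

### B.4 Upper bounds in Theorem 2

With $\Sigma=E\vec U\vec U^{\mathsf T}$, we have $B=E(\xi\vec U^{\mathsf T})\Sigma^{-1}$ and $\Lambda=E\xi\xi^{\mathsf T}-B\Sigma B^{\mathsf T}$. These maps are uniformly Lipschitz near the true moments. It suffices to bound the bias and variance of the averages in (6) and apply Chebyshev's inequality. Each moment of $\|\xi\|$ is uniformly bounded under Assumption 1. Take $L=\lceil\log n\rceil$.

*Part (i).* If $d<q$, choose $a_*<b<a$, so that $E\exp(2\|\xi\|^b)\le C$. By Theorem 1 and the conditional independence of the two embeddings, the summands in (6) have bias $O(1/n)$ and variance at most $\exp\{(\log L)^C\}$.

For $a=\infty$, use $f_{\emptyset,s,L}$ with $s=\log L$, so that $K\asymp(\log L)^{2/\beta_0}$. For $\|\xi\|\le R$, the right side of (11) is at most $CK\log K$ if $\|t_k\|\le K$, and at most $A\|t_k\|$ otherwise. Thus $\log\|f\|_\xi\le CK\log K$, and (12) controls the bias. Let $\beta_0\uparrow\nu_0$.

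*Part (ii).* Use $f_{\emptyset,s,L}$ with $s=R(3\log n)^{1/a}+\log L$. Then

$$
J=L^{(1+1/a)\frac{\beta_0+1}{2\beta_0+1}+o(1)},\qquad \frac{\nu_0+1}{2\nu_0+1}=\frac1{1+1/a_*}.
$$

Since $a>a_*$, we have $J=o(L)$ for $\beta_0$ near $\nu_0$. With probability $1-O(n^{-2})$, inserting $\mathbf 1\{\|\xi\|\le s\}$ changes no summand in (6). By (15), the resulting summands have bias $O(1/n)$ and variance at most $e^{CJ}$. Let $\beta_0\uparrow\nu_0$.

*Part (iii), with $d\ge1$.* Take $b>a_*$ and $s_*^b=(\log n)/8$. Use $\widehat\xi\,\mathbf 1\{\widehat s\le s_*\}$ and its independent copy. By (16) and Assumption 1, $\Pr(\widehat s>s_*)\le Ce^{-cs_*^a}$. By (17) and Cauchy–Schwarz, the summands have bias at most $Ce^{-cs_*^a}+C/n$ and variance at most $n^{1/4+o(1)}$. Let $b\downarrow a_*$. ∎

## Appendix C. Lower Bounds

For real $f\in L^2(P_{\xi_0})$, write $g_f(\xi)=E_\xi f$. This expectation extends to an entire function of the Poisson means $\lambda\in\mathbb C^p$. With $\lambda_j^0=e^{V_j^{\mathsf T}\xi_0}$, Cauchy–Schwarz bounds its modulus by

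$$
\|f\|_{\xi_0}\exp\Big\{\frac12\sum_j\frac{|\lambda_j-\lambda_j^0|^2}{\lambda_j^0}\Big\}. \tag{18}
$$

### C.1 Reduction to approximation

**Lemma 3.** *Let $\Xi\subset\mathbb R^q$ be compact, $\xi_0\in\mathbb R^q$, and $v$ a unit vector. Suppose $0<\pi_1\le\pi_0/2$, $\pi_0\omega(\xi_0)\le1$ and $\pi_1\sup_\Xi\omega\le1$. Put $\delta=\frac14\sqrt{\pi_0/n}$. Then $\mathcal R_n\ge c\Delta$ for both parameters and every $N$, where*

$$
\Delta=\inf_f\Big\{\pi_1\sup_{\xi\in\Xi}|g_f(\xi)-v^{\mathsf T}(\xi-\xi_0)|+\delta\|f\|_{\xi_0}\Big\}.
$$

*Proof.* As a function of the target being approximated, this infimum is a seminorm on $C(\Xi)$. The Hahn–Banach and Riesz theorems give a signed measure $\sigma=\sigma_+-\sigma_-$ on $\Xi$ with

$$
|\sigma|(\Xi)\le\pi_1,\qquad \int v^{\mathsf T}(\xi-\xi_0)\,d\sigma=\Delta,\qquad \Big|\int g_f\,d\sigma\Big|\le\delta\|f\|_{\xi_0}\ \text{ for all } f.
$$

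Define probability measures

$$
G_\pm=\sigma_\pm+\{\pi_0-\sigma_\pm(\Xi)\}\delta_{\xi_0}+(1-\pi_0)\delta_0,
$$

where $\delta_z$ is the point mass at $z$. Their means differ by $\Delta$ in direction $v$. Applying the bound on $\int g_f\,d\sigma$ to $f-E_{\xi_0}f$ shows that their Poisson mixtures satisfy

$$
\sum_x\frac{\{P_{G_+}(x)-P_{G_-}(x)\}^2}{P_{\xi_0}(x)}\le\delta^2 .
$$

Let $Y\sim\mathrm{Bernoulli}(1/2)$, with $(Y,\xi)$ independent of $U$. Under the two hypotheses $\pm$, take

$$
\xi\mid Y=1\sim\tfrac12G_\pm+\tfrac12\delta_{Rv},\qquad
\xi\mid Y=0\sim\tfrac12G_\mp+\tfrac12\delta_{-Rv}.
$$

Both satisfy (1), and $E\omega(\xi)\le(3+e)/2<3$. The marginal law of $(\xi,U)$ is the same under both, so unlabeled patients carry no information.

Each conditional law has mass at least $\pi_0/4$ at $\xi_0$. The chi-squared divergence for one labeled patient is therefore at most $\delta^2/\pi_0=1/(16n)$. The total variation distance for the whole sample is at most $\frac12(e^{1/16}-1)^{1/2}<1/4$. Every test thus errs with probability at least $3/8$ under one hypothesis.

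The coefficient of $Y$ satisfies $v^{\mathsf T}B_Y=R\pm\Delta/2$. Also, $v^{\mathsf T}\Lambda v=\operatorname{Var}(v^{\mathsf T}\xi)-(v^{\mathsf T}B_Y)^2/4$ differs between the hypotheses by $R\Delta/2$. The claim follows. ∎

### C.2 Lower bounds from small depth

Suppose $d<q$. Take $u$ from Lemma 2(b), and let $I$ index the positive entries of $Vu$. Let the columns of $Q$ be an orthonormal basis of $\ker V_I$, and let $v$ be its first column. Moving from $su$ in the directions of $Q$ changes only means that are exponentially small.

**Lemma 4.** *Let $1<b<a_*$ and $\rho=c_1s$, where $c_1$ is a small constant. For all large $s$, every real $f$ with $\|f\|_{su}\le\exp(s^b)$ satisfies*

$$
\sup_{\|\eta\|_\infty\le\rho}|g_f(su+Q\eta)-\eta_1|\ge\rho/8 .
$$

*Proof.* Use (18) with $\xi_0=su$ and the means in $I$ held fixed. For $j\notin I$ we have $\lambda^0_j\le e^{-cs}$. On the polydisc $|\lambda_j|\le(\lambda_j^0)^{1/2}$, $j\notin I$, the bound (18) is at most $C\|f\|_{su}$. For small $c_1$, Cauchy's estimates therefore give

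$$
g_f(su+Q\eta)=\sum_{k\in\mathbb N^{I^c}}c_ke^{\tau_k^{\mathsf T}\eta},\qquad
|c_k|e^{\rho\|\tau_k\|_1}\le Ce^{s^b-cs|k|},
$$

where $\tau_k=Q^{\mathsf T}V_{I^c}^{\mathsf T}k$.

Choose $\alpha>\nu_d$ and $\kappa$ with $b-1<\kappa<1/\alpha$. Let $G$ be the sum over $|k|\le s^\kappa$. The omitted terms total $o(1)$ on the cube. By Assumption 2, the retained frequencies are $cs^{-\kappa\alpha}$-separated. Thus (F5) applies on a ball of radius $\Omega=Cs^{\kappa\alpha}$, and $\rho/\Omega$ grows as a positive power of $s$.

Suppose the conclusion fails. Then $|G|\le2\rho$ on the real cube. Define

$$
M(r)=\max_{|k|\le s^\kappa}\{\log|c_k|+r\|\tau_k\|_1\}.
$$

Take a real $x$ with $\|x\|_\infty\le r\le\rho-2\Omega$. On the polydisc of radius $2\Omega$ about $x$, we have $|G|\le s^Ce^{M(r+2\Omega)}$. Apply (F3) there, then apply (F5) to $y\mapsto G(x+iy)$, and maximize over $x$. This yields

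$$
M(r)\le C\log s+(1-\gamma)M(r+2\Omega).
$$

Since $M(\rho)\le Cs^b$, iterating $\lfloor\rho/(4\Omega)\rfloor$ times gives $M(\rho/2)\le C\log s$.

On $\|\eta\|_\infty\le\rho/4$, the nonconstant terms of $G$ therefore total at most $s^Ce^{-c\rho/\Omega}=o(1)$. But $G$ is within $\rho/8+o(1)$ of $\eta_1$, which varies by $\rho/2$ on this set. This is a contradiction. ∎

**Lower bounds in Theorem 1.** If $d=0$, all means at $su$ are at most $1$. Hence $P_{su}\le e^pP_0$ and $E_{su}f$ is bounded, which proves (i). For the converse in (ii) we may assume $b>1$. Apply Lemma 4 to $v^{\mathsf T}(f-su)$. Its bias on the cube is $o(s)$, so its norm must exceed $\exp(s^b)$. ∎

**Lower bound in Theorem 2(iii).** Choose $\max(a,1)<b<a_*$ and $s=(\log n)^{1/b}$. Let $\xi_0=su$ and $\Xi=\{su+Q\eta:\|\eta\|_\infty\le\rho\}$, which lies in the ball of radius $2s$. Put $\pi_0=e^{-(2s/R)^a}$ and $\pi_1=\pi_0/2$. By Lemma 4,

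$$
\Delta\ge\min(\pi_1\rho/8,\ \delta n)\ge\pi_0
$$

for large $n$. Apply Lemma 3 and let $b\uparrow a_*$. ∎

### C.3 Lower bounds in Theorem 2(i) and (ii)

Write $\ell=\log n$ and fix $\alpha>\nu_0$. We apply Lemma 3 with $\xi_0=0$, $v=(1,0,\dots,0)^{\mathsf T}$, $\pi_0=1$ and $\pi_1=n^{-1/8}$. In each case below we specify a cube $\Xi$ of half-side $\rho$ and a number $S=o(\ell)$, and show that $\Delta\ge\delta e^S$.

Suppose not. Then some $f$ has $\|f\|_0\le e^S$ and $|g_f(z)-z_1|\le n^{-1/4}$ on $\Xi$. By (18) and Cauchy's estimates on the polydisc of radius $\sqrt{|k|}$,

$$
g_f(z)=\sum_{k\in\mathbb N^p}c_ke^{t_k^{\mathsf T}z},\qquad |c_k|\le\|f\|_0\,e^{2p|k|}|k|^{-|k|/2}\quad(k\ne0). \tag{19}
$$

Put $\Psi=1-\partial_1g_f$. For both cubes below, $\operatorname{Re}V_j^{\mathsf T}z\le C$ on the concentric polydisc of radius $\rho$. So $|g_f(z)-z_1|\le n^{o(1)}$ there. By (F3) and Cauchy's estimate,

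$$
|\Psi|\le n^{-c}\quad\text{on the concentric polydisc of radius }\rho/4. \tag{20}
$$

Let $\Psi_K$ retain the terms with $|k|\le K$. Its constant term is $1$, and its frequencies are $cK^{-\alpha}$-separated. By (F5),

$$
\sup_{\|y\|\le CK^\alpha}|\Psi_K(x+iy)|\ge1/2\qquad\text{for every real }x. \tag{21}
$$

We contradict (21) in each case.

**Part (i).** Take $\Xi=[-\rho,\rho]^q$ with $\rho=R/\sqrt q$. Put $S=K=(\log\ell)^\kappa$, where $0<\kappa<2/\alpha$.

Let $D_0=c\log\ell$ with $c$ small. On the product of the strips $|\operatorname{Re}z_i|<D_0$, (18) and Cauchy's estimate give $\log|\Psi|\le S+\sqrt\ell$. The map $\zeta_i=\tan\{\pi z_i/(4D_0)\}$ sends this product onto the unit polydisc, and (20) holds for $\|\zeta\|_\infty\le c/D_0$.

For $z=iy$ with $\|y\|\le CK^\alpha=o(\log^2\ell)$,

$$
1-\|\zeta\|_\infty\ge e^{-\pi\|y\|/(2D_0)}=\ell^{-o(1)}.
$$

By (F4), $\log|\Psi(iy)|\le S+\sqrt\ell-\ell^{1-o(1)}\to-\infty$. By (19), $|\Psi(iy)-\Psi_K(iy)|\le e^{S-(K\log K)/4}\to0$. This contradicts (21) at $x=0$. Finally, let $\kappa$ approach $2/\nu_0=2q/(p-q)$.

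**Part (ii).** Since $d=0$, Lemma 2(b) shows that the cone $\{z:Vz>0\}$ is open and nonempty. Choosing a basis in this cone, we may assume that all entries of $V$ are at least $1$.

Take $\Xi=[-2\rho,0]^q$ with $\rho=c\ell^{1/a}$, where $c$ is small enough that $\sup_\Xi\omega\le n^{1/8}$. Put

$$
\Theta=\ell\rho,\qquad S=\Theta^\kappa,\qquad 0<\kappa<\frac{\alpha+1}{2\alpha+1}.
$$

Since $a>a_*$, we have $S=o(\ell)$.

On the product of the half-planes $\operatorname{Re}z_i<0$, we have $|\Psi|\le Ce^S$. The map $\zeta_i=(\rho+z_i)/(\rho-z_i)$ sends this product onto the unit polydisc, and (20) holds for $\|\zeta\|_\infty\le1/9$. For $z=-s\mathbf 1+iy$ with $s\ge\rho$ and $\|y\|\le s$, we have $1-\|\zeta\|_\infty\ge2\rho/(5s)$. By (F4),

$$
\log|\Psi(z)|\le S+C-c_2\Theta/s
$$

for some constant $c_2>0$. Take $s=c_2\Theta/(3S)$, which exceeds $\rho$ for large $n$. Then $\Psi(z)\to0$ uniformly over these points.

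Now take $K=cs^{1/\alpha}$, so that $CK^\alpha\le s$. By (19), $|\Psi(z)-\Psi_K(z)|\le Ce^{S-sK}$. The choice of $\kappa$ gives $sK\asymp\Theta^{(1-\kappa)(1+1/\alpha)}\gg S$, so this difference also tends to zero. This contradicts (21). Letting $\kappa$ approach $(\nu_0+1)/(2\nu_0+1)=1/(1+1/a_*)$ completes the proof. ∎

### C.4 Proof of Proposition 1

Change coordinates so that $V$ has integer entries. Lemma 3 and (19) do not use Assumption 2. Apply Lemma 3 with $\xi_0=0$, $\pi_0=1$, $\pi_1=1/3$, $v=(1,0,\dots,0)^{\mathsf T}$ and $\Xi=\{zv:|z|\le\rho\}$, where $\rho=\min(R,1)$.

If $\|f\|_0>n$, then $\delta\|f\|_0\ge1$ for large $n$. Otherwise truncate (19) at $K=\lceil8\log n/\log\log n\rceil$, which changes $g_f$ by at most $n^{-1/2}$ on $\Xi$. Along the line $zv$, the truncated sum is a Laurent polynomial $G(z)$ in $e^z$ of degree $O(K)$.

Let $\epsilon=\sup_{[-\rho,\rho]}|G(z)-z|$, and suppose $\epsilon\le1$. By the Bernstein–Walsh inequality, a polynomial of degree $O(K)$ bounded by $1$ on a fixed interval is at most $e^{CK}$ on any fixed compact subset of $\mathbb C$. After clearing negative powers, this gives $|G(z)|\le e^{CK}$ for $|z|\le10$.

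The two-constants theorem on the upper half of this disc now gives $|G(2\pi i)-2\pi i|\le e^{CK}\epsilon^c$. On the other hand, $G(2\pi i)=G(0)$ and $|G(0)|\le1$. Hence $\epsilon\ge e^{-CK}$, which is much larger than $n^{-1/2}$. Therefore $\Delta\ge e^{-CK}$, and Lemma 3 gives the claim. ∎
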